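\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xp}{X_{\mathrm p}}
\newcommand{\bw}{\bm w}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\claim}[1]{\medskip\noindent{\sc Claim #1.}}

\begin{document}

\title[Finite-time stabilization of a geometrically exact crane]{Local finite-time
stabilization of an overhead crane with a geometrically exact cable: sharp settling
times for state and output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an overhead crane made of a platform moving on a horizontal line or plane, a
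heavy inextensible cable and a load of positive mass. No small-angle approximation is
made, so the tension is a nonlocal function of the state. Let $T^*$ be the round-trip time
of waves in the cable at rest. For every $T>T^*$ we construct a time-periodic state
feedback that stabilizes the rest position and brings every state that is small in
$W^{3,\infty}\times W^{2,\infty}$ exactly to rest in time $T$. When only the position of
the platform and the angle at the top of the cable are measured, the same is achieved in
any time larger than $2T^*$. Both thresholds are sharp. The first one persists for forces
of any size: a rest-to-rest transfer takes more than $T^*$ if the cable stays taut and
never pulls the load downwards. Finally, open-loop forces of unrestricted size connect in
a fixed time any two configurations close to straight, nonrotating ones, whatever their
positions, velocities and inclinations below $90^\circ$.
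\end{abstract}

\maketitle

\textbf{2020 Mathematics Subject Classification:} 93C20, 93D15, 93D40, 74K05.

\medskip
\textbf{Keywords:} Finite-time stability; PDE-ODE system; inextensible string; nonlocal
tension; output feedback; minimal time.

\section{INTRODUCTION}

\subsection{Cranes as hybrid PDE-ODE systems}
A crane with a flexible cable couples a wave equation to the ODEs of a platform and a
load. It has been a test case for boundary stabilization since \cite{ABCR}. Its feedback
theory was developed for the small-angle model, where the tension is a given function.
This matters when the aim is to reach rest exactly, because finite-time extinction is in
general destroyed by arbitrarily small perturbations of the equations. Here we study the
unapproximated model.

\subsection{Crane model}
Let $n=1$ (platform on a rail) or $n=2$ (the rail itself can be translated). Points of
$\R^{n+1}$ are written $(y,z)$ with $y\in\R^n$, and $e=(0,1)$ points upwards. The cable has
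length $1$ and mass $\rho>0$ per unit length. Its point of arclength $s\in[0,1]$ is at
$r(s,t)=(y(s,t),z(s,t))$, and its tension is $\rho\tau(s,t)$. A load of mass $m>0$ is
attached at $s=0$. The end $s=1$ is attached to a platform of mass $M>0$ and position
$\Xp(t)\in\R^n$, which is driven by a horizontal force $V(t)\in\R^n$. With $\mu:=m/\rho$,
Newton's laws read
\begin{align}
r_{tt}&=(\tau r_s)_s-ge,\qquad |r_s|=1,\label{M1}\\
\mu r_{tt}(0,t)&=(\tau r_s)(0,t)-\mu ge,\label{M2}\\
r(1,t)&=(\Xp(t),0),\label{M3}\\
M\ddot\Xp(t)&=V(t)-\rho(\tau y_s)(1,t).\label{M4}
\end{align}
The tension is an unknown: it is the multiplier of the constraint $|r_s|=1$. The
inclination of the cable at the platform is measured by $\theta(t):=y_s(1,t)$.

At rest, $r_s=e$ and the tension is the affine function $d(s):=g(s+\mu)$. A wave then
travels down the cable and back in the time
\begin{equation}\label{Tstar}
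T^*:=2\int_0^1\frac{\mathrm ds}{\sqrt{d(s)}}=\frac{4}{\sqrt g}\big(\sqrt{1+\mu}-\sqrt\mu\,\big).
\end{equation}
Replacing $\tau$ by $d$ and dropping the inertia of the load gives the linear model
\begin{equation}\label{lin}
y_{tt}=(d\,y_s)_s,\qquad y_s(0,t)=0,\qquad y(1,t)=\Xp(t).
\end{equation}

\subsection{Earlier control results for the crane}
Model \eqref{lin} was stabilized asymptotically in \cite{ABCR} and exponentially in
\cite{AC}. Finite-time stabilization was obtained in \cite{DMR} for a constant tension.
For the affine tension it is due to Wijnand, d'Andr\'ea-Novel and Rosier \cite{WAR}, whose
paper is our starting point. Their feedback is global and time-invariant, and its settling
time is $T^*$ plus that of a non-Lipschitz ODE. It needs the shape of the whole cable.
Among the questions left open in \cite{WAR} are a controller that uses only $\Xp$ and
$\theta$, and a second horizontal direction of motion.

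Other works on linear models treat the inertia of the load \cite{SAK} and the chain
without load \cite{K}. Petit and Rouchon \cite{PR} solved the linear motion planning
problem by flatness, and the threshold $T^*$ appears there. For a nonlinear rope,
open-loop motion planning was studied by Kn\"uppel and Woittennek \cite{KW}. For the Cauchy
problem of uncontrolled inextensible strings, see \cite{P,IT} and the references in
\cite{IT}. We know of no published finite-time stabilization result for
\eqref{M1}--\eqref{M4}.

\subsection{Finite-time stabilization of hyperbolic systems}
Linear hyperbolic balance laws are stabilized in finite time by backstepping
\cite{CVKB,CHOS}. Coron and Nguyen \cite{CN} treated quasilinear systems without source
terms. The method closest to ours is that of Strecker, Aamo and Cantoni \cite{SAC} for
quasilinear $2\times2$ systems coupled to an ODE. They predict the solution on the region
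that the control cannot yet influence, prescribe its later values at the far end, and
solve back towards the actuator.

The inextensible cable has no such region. Its tension solves a two-point boundary value
problem at each instant, so the force changes the wave speed along the whole cable at
once. The prediction thus depends on the control that it is meant to determine.

\subsection{Motions, states and finite-time stability}
We write $\|f\|_k$ for the $W^{k,\infty}$ norm of $f$ on its domain, in all its variables.
For a pair of functions of $s$ we set $\|(f^0,f^1)\|_k:=\|f^0\|_k+\|f^1\|_{k-1}$. Primes
distinguish two sets of data and never denote derivatives.

A \emph{motion} is a solution of \eqref{M1}--\eqref{M4} with $\tau>0$ such that
$r\in W^{3,\infty}$ and $\tau,\tau_s\in W^{1,\infty}$ on compact time intervals. Its force
$V$ is then locally Lipschitz. A motion is \emph{upright} if $z_s>0$. In that case $y$
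determines $r$, and the \emph{state} is $\xi(t):=(y,y_t)(\cdot,t)$. By Lemma \ref{equiv}
below it belongs to
\[
\mathcal H:=\{(y^0,y^1)\in W^{3,\infty}(0,1)^n\times W^{2,\infty}(0,1)^n;\ y^0_{ss}(0)=0\},
\]
which is normed by $\|\cdot\|_3$. An \emph{$\eps$-motion} is an upright motion with
$\|\xi(t)\|_3\le\eps$ for all $t$. As usual for quasilinear equations, differences of
solutions are estimated in a weaker norm, here $\|\cdot\|_2$.

We call a closed-loop flow $\Phi(t,t_0,\xi^0)$ \emph{locally finite-time stable with
settling time $T$} if the origin is Lyapunov stable in $\mathcal H$ and
$\Phi(t,t_0,\xi^0)=0$ for $t\ge t_0+T$ and all small $\xi^0$, uniformly in $t_0$. As in
\cite{C}, the feedback may depend periodically on time.

\subsection{Aim and structure of the paper}
We prove the following results for \eqref{M1}--\eqref{M4}.
\begin{itemize}
\item A periodic state feedback gives local finite-time stability with any settling time
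$T>T^*$ (Theorem \ref{state}).
\item A periodic controller with finite memory that measures only $\Xp$ and $\theta$ does
so with any settling time larger than $2T^*$ (Theorem \ref{output}).
\item Neither threshold can be lowered (Theorems \ref{speed} and \ref{lower}). The first
one holds for all rest-to-rest transfers in which the cable never pulls the load
downwards, whatever the force.
\item In open loop and with no bound on the force, a fixed time suffices to connect
configurations near straight, nonrotating ones, with arbitrary positions, velocities and
inclinations below $90^\circ$ (Theorem \ref{large}).
\end{itemize}
The first two results answer, locally and for the exact model, the two questions of
\cite{WAR} recalled above.

The prediction, the control and the tension are computed together, as one fixed point over
the whole future. Its uniqueness turns this computation into a feedback. The ODE part is
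stopped by a periodic delayed law with bounded gain, in the spirit of \cite{Kab,Kar,ZMC}.
The delay is shorter than the travel time of a wave, so the delayed values are part of the
prediction and the state feedback needs no memory. The exchange of the roles of $s$ and
$t$, for control and for observation, follows Li and Rao \cite{LR,L}.

Section \ref{sec2} reduces the model to a wave equation with nonlocal tension. The
feedback is constructed in Section \ref{sec3}, and the stabilization theorems are proved
in Section \ref{sec4}. Section \ref{sec5} contains the lower bounds and Section \ref{sec6}
the motions of large amplitude. Section \ref{sec7} concludes.

\section{Derivation of the wave equation with nonlocal tension}\label{sec2}

\subsection{First transformation}
The tangent $u:=r_s$ of a motion satisfies
\begin{equation}\label{tan}
u_{tt}=(\tau u)_{ss},\quad |u|=1,\qquad \mu(\tau u)_s=\tau u\ \text{ at }s=0,\qquad
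e\cdot(\tau u)_s=g\ \text{ at }s=1.
\end{equation}
Conversely, let $u\in W^{2,\infty}$ and $\tau>0$, with $\tau,\tau_s$ Lipschitz, solve
\eqref{tan}. Define $\Xp$ by $(\ddot\Xp,g)=(\tau u)_s(1,\cdot)$, with any initial position
and velocity. Then $r:=(\Xp,0)-\int_s^1u$ satisfies \eqref{M1}--\eqref{M3}, and it is a
motion for the force given by \eqref{M4}. All these equations are invariant under
$t\to-t$.

\subsection{Second transformation}
We use coordinates around a unit vector $\bar e$ with $\kappa:=\bar e\cdot e>0$. Only
Section \ref{sec6} needs $\bar e\neq e$. Take a rotation $Q$ with $Qe=\bar e$ and write
$Q^\intercal e=(\nu,\kappa)$. For $w\in\R^n$ with $|w|<1$, let
\[
U(w):=\big(\kappa w,\sqrt{1-\kappa^2|w|^2}\big),\qquad
j(w):=\nu\cdot w+\sqrt{1-\kappa^2|w|^2},
\]
so that $e\cdot QU(w)=\kappa j(w)$. We look for the tangent and the tension in the form
\begin{equation}\label{scal}
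QU\big(w(s,t/\sqrt\kappa)\big),\qquad \kappa^{-1}\tau(s,t/\sqrt\kappa).
\end{equation}
If $\bar e=e$ we take for $Q$ the identity, and then $w=y_s$.

\begin{lemma}\label{equiv}
The pair \eqref{scal}, with $\tau>0$, solves \eqref{tan} if and only if
\begin{gather}
L_\tau w:=w_{tt}-(\tau w)_{ss}=0,\qquad w_s(0,t)=0,\label{wave}\\
\tau_{ss}=|U(w)_s|^2\tau-|U(w)_t|^2,\qquad \mu\tau_s(0,t)=\tau(0,t),\qquad
(\tau j(w))_s(1,t)=g.\label{tens}
\end{gather}
\end{lemma}

\begin{proof}
Let $v=U(w)$ and $Z=v_{tt}-(\tau v)_{ss}$. The last component of $v$ is positive. Hence
$Z=0$ if and only if its first $n$ components, which are $\kappa L_\tau w$, and
$Z\cdot v=\tau|v_s|^2-|v_t|^2-\tau_{ss}$ vanish. The condition at $s=0$ reads
$(\mu\tau_s-\tau)v+\mu\tau v_s=0$, and it splits in two because $v\cdot v_s=0$. The
condition at $s=1$ follows from $e\cdot Qv=\kappa j(w)$.
\end{proof}

At each time, \eqref{tens} is a linear problem for $\tau(\cdot,t)$ whose coefficients depend
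only on $\bw(t):=(w,w_t)(\cdot,t)$.

\begin{lemma}\label{tension}
For $\bw$ in a ball around $0$ in $C^1\times C^0$, problem \eqref{tens} has a unique
solution $\mathcal T(\bw)\in C^2([0,1])$. Moreover $\mathcal T(0)=d$ and
$\|\mathcal T(\bw)-\mathcal T(\bw')\|_2\le C\|\bw-\bw'\|_1$. The ball and $C$ do not depend
on $\bar e$.
\end{lemma}

\begin{proof}
The map $\tau\mapsto(\tau_{ss},\mu\tau_s(0)-\tau(0),\tau_s(1))$ is an isomorphism from $C^2$
onto $C^0\times\R^2$, and it sends $d$ to $(0,0,g)$. The operator and the right-hand side
of \eqref{tens} differ from these by terms that vanish at $\bw=0$ and are Lipschitz in
$\bw$ near $0$, uniformly for $\kappa,|\nu|\le1$. A Neumann series gives the result.
\end{proof}

Let $w$ be small in $W^{2,\infty}([0,1]\times I)$, where $I$ is a closed interval. We set
$\tau[w](\cdot,t):=\mathcal T(\bw(t))$ for $t\in I$, and extend it continuously to $t\in\R$
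as a constant in time on each side of $I$. With
$\langle\tau\rangle_i:=\|\tau\|_i+\|\tau_s\|_i+\|\tau_{ss}\|_i$, we have
\begin{equation}\label{tauest}
\langle\tau[w]-d\rangle_1\le C\|w\|_2,\qquad
\langle\tau[w]-\tau[w']\rangle_0\le C\|w-w'\|_1 .
\end{equation}
Indeed, Lemma \ref{tension} gives everything except the bound on $\tau_{sss}$, which is read
from \eqref{tens}.

\subsection{The equation with a frozen tension}
A function $\tau$ on $[0,1]\times\R$ is \emph{admissible} if
$\langle\tau-d\rangle_1\le g\mu/2$. Its ascending and descending characteristics solve
$\dot s=\sqrt\tau$ and $\dot s=-\sqrt\tau$. They cross $[0,1]$ in a time
$T^*/2+O(\|\tau-d\|_0)$. Let $\gamma_\tau(t)$ be the time at which the descending
characteristic from $(1,t)$ reaches $s=0$. It increases with $t$, and by Gronwall's lemma
\begin{equation}\label{gam}
|\gamma_\tau(t)-\gamma_{\tau'}(t)|\le C\|\tau-\tau'\|_0 .
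\end{equation}
The next lemma is classical for smoother coefficients. We prove it because $\tau_t$ is only
bounded.

\begin{lemma}\label{linear}
Let $\tau$ be admissible. All functions $w$ below are of class $W^{2,\infty}$.

\noindent{\rm(i)} Let $I\ni t_0$ be a compact interval and let $b=b(t)$ satisfy
$|I|+\|b\|_1\le\Lambda$. Let $\varphi\in W^{1,\infty}(I)$ and
$\bw^0=(w^0,w^1)\in W^{2,\infty}\times W^{1,\infty}$ satisfy $w^0_s(0)=0$ and
$w^0_s(1)+b(t_0)w^0(1)=\varphi(t_0)$. Then \eqref{wave} has a unique solution on
$[0,1]\times I$ with $\bw(t_0)=\bw^0$ and $(w_s+bw)(1,\cdot)=\varphi$, and
$\|w\|_2\le C_\Lambda(\|\bw^0\|_2+\|\varphi\|_1)$. Every $w$ with $w_s(0,\cdot)=0$ satisfies
\[
\|w\|_1\le C_\Lambda\big(\|\bw(t_0)\|_1+\|(w_s+bw)(1,\cdot)\|_0+|I|\,\|L_\tau w\|_0\big).
\]
{\rm(ii)} Let $s_0\in\{0,1\}$, $\omega\in W^{2,\infty}(\R)$ and $\varphi\in W^{1,\infty}(\R)$.
Then $L_\tau w=0$ has a unique solution on $[0,1]\times\R$ with
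$(w,w_s)(s_0,\cdot)=(\omega,\varphi)$, and $\|w\|_2\le C(\|\omega\|_2+\|\varphi\|_1)$. Every
$w$ on this strip satisfies
\[
\|w\|_1\le C\big(\|w(s_0,\cdot)\|_1+\|w_s(s_0,\cdot)\|_0+\|L_\tau w\|_0\big).
\]
{\rm(iii)} Let $J$ be an interval. If $L_\tau w=0$ on $[0,1]\times J$ and $w=w_s=0$ on
$\{s_0\}\times J$, then $w$ vanishes at every point whose two characteristics both meet
$\{s_0\}\times J$.

\noindent{\rm(iv)} If $w$ solves \eqref{wave} and $\bw(t_0)=0$, then $w(0,t)=0$ for
$t_0\le t\le\gamma_\tau(t_0)$.
\end{lemma}

\begin{proof}
Let $c=\sqrt\tau$. The Riemann invariants $R^\pm=w_t\pm cw_s$ satisfy
\begin{equation}\label{RI}
(\partial_t\mp c\partial_s)R^\pm=H^\pm+L_\tau w,\qquad
H^\pm:=\Big(\frac32\tau_s\pm c_t\Big)\frac{R^+-R^-}{2c}+\tau_{ss}w .
\end{equation}
We view this as a system for $W=(R^+,R^-,w)$, completed by $w_t=(R^++R^-)/2$ in (i) and by
$w_s=(R^+-R^-)/(2c)$ in (ii). In (i), the boundary conditions are $R^+=R^-$ at $s=0$ and
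$R^+-R^-=2c(\varphi-bw)$ at $s=1$. In either direction of time they give the incoming
invariant in terms of the outgoing one.

We work on a layer of small width $\Delta$, in $t$ for (i) and in $s$ for (ii). In (i), no
characteristic then meets both ends of the cable. Integration along characteristics gives
\[
\|W\|_0\le C\big(\|\text{data}\|_0+\Delta\|W\|_0+\Delta\|L_\tau w\|_0\big).
\]
The integration is valid along almost every characteristic, since their flow is
bi-Lipschitz, and this is enough because $W$ is continuous. Taking $C\Delta\le1/2$ and using
finitely many layers, we obtain the two a priori estimates, hence uniqueness. The same
argument applies within the region described in (iii), and within the region under the
descending characteristic from $(1,t_0)$, because the paths of integration stay in these
regions. This proves (iii) and (iv).

For existence, note that $c_s$ is Lipschitz. Thus $c_t(\cdot,t)$ is bounded and Lipschitz in
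$s$, uniformly for almost every $t$. Consequently $|H^\pm|\le C\|W\|_0$, and $H^\pm(\cdot,t)$
has Lipschitz constant at most $C\|W\|_1$. Given an iterate $W_k$, define $w_{k+1}$ by
integrating $R_k^\pm$. Then define $R^\pm_{k+1}$ by integrating $H^\pm(W_k)$ in $t$ along
characteristics, with $w_{k+1}$ in the boundary condition. In (i), the data match at the
corners by the compatibility conditions. The characteristics through two points at distance
$\eta$ are $O(\eta)$ apart at equal times, and their entry times differ by $O(\eta)$. Hence
\begin{gather*}
\|W_{k+1}-W_k\|_0\le C\Delta\|W_k-W_{k-1}\|_0,\\
\|W_{k+1}\|_1\le C\big(\|\text{data}\|_1+\|W_k\|_0+\Delta\|W_k\|_1\big).
\end{gather*}
For small $\Delta$, the iterates starting from $W_0=0$ converge uniformly to a solution with
$\|W\|_1\le C\|\text{data}\|_1$.

Set $P_1=(R^+-R^-)/(2c)$ and $P_2=(R^++R^-)/2$. The difference of the two transport
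equations gives $\partial_tP_1=\partial_sP_2$. Together with the data, this shows that
$(P_1,P_2)=(w_s,w_t)$. Their sum then gives $L_\tau w=0$. We continue from layer to layer.
\end{proof}

To compare solutions for two tensions, we shall use the a priori estimates together with
\begin{equation}\label{diff}
L_\tau w=L_{\tau'}w'=0\quad\Longrightarrow\quad
\|L_\tau(w-w')\|_0=\|((\tau-\tau')w')_{ss}\|_0\le C\langle\tau-\tau'\rangle_0\|w'\|_2 .
\end{equation}
We shall also use that closed balls of $W^{2,\infty}$ are complete for the norm
$\|\cdot\|_1$.

\subsection{Well-posedness for a given force}
Let $\bar e=e$. An upright motion is described by $w=y_s$ and the position $p:=y(0,\cdot)$ of
the load, with
\begin{equation}\label{load}
y=p+\int_0^sw,\qquad \mu\ddot p=(\tau w)(0,\cdot).
\end{equation}
Since $\ddot\Xp=(\tau w)_s(1,\cdot)$, equation \eqref{M4} becomes
\begin{equation}\label{robin}
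w_s+b_\tau w=\frac{V}{M\tau}\quad\text{at }s=1,\qquad
b_\tau:=\frac{\tau_s}{\tau}(1,\cdot)+\frac\rho M .
\end{equation}
For small states, $\tau=\mathcal T(\partial_s\xi)$. So \eqref{robin} gives
$V(t)=\mathcal V(\xi(t))$, where $\mathcal V$ is Lipschitz for $\|\cdot\|_2$ and
$\mathcal V(0)=0$. The present force is thus part of the state, and a controller chooses how
it evolves. By \eqref{wave}, every $\eps$-motion with $\eps$ small satisfies
\begin{equation}\label{size}
\|w\|_2+\|\Xp\|_2+\|\theta\|_2+\|V\|_1\le C\eps .
\end{equation}

\begin{proposition}\label{wp}
For each $\Lambda>0$ there are $\eps,C>0$ such that the following holds on any compact
interval $I\ni t_0$ with $|I|\le\Lambda$.

\noindent{\rm(i)} If $\xi^0\in\mathcal H$, $\|\xi^0\|_3+\|V\|_1\le\eps$ and
$V(t_0)=\mathcal V(\xi^0)$, there is exactly one upright motion with force $V$ and
$\xi(t_0)=\xi^0$. It satisfies $\|\xi(t)\|_3\le C(\|\xi^0\|_3+\|V\|_1)$.

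\noindent{\rm(ii)} Any two $\eps$-motions satisfy
$\|\xi(t)-\xi'(t)\|_2\le C(\|\xi(t_0)-\xi'(t_0)\|_2+\|V-V'\|_0)$.
\end{proposition}

\begin{proof}
Let $(w,\tau,V)$ and $(w',\tau',V')$ satisfy \eqref{wave} and \eqref{robin}, with $\tau$
admissible and $\langle\tau'-d\rangle_0\le g\mu/2$. Lemma \ref{linear}(i) and \eqref{diff} give
\begin{multline}\label{wpdiff}
\|w-w'\|_1\le C\big(\|\bw(t_0)-\bw'(t_0)\|_1+\|V-V'\|_0\big)\\
+C\big(\|w'\|_0+\|V'\|_0+|I|\,\|w'\|_2\big)\langle\tau-\tau'\rangle_0 .
\end{multline}
For two $\eps$-motions, the last term is absorbed thanks to \eqref{tauest} and \eqref{size}.
With \eqref{load}, this proves (ii).

Consider the functions $\bar w$ in a small fixed ball of $W^{2,\infty}$ that have Cauchy data
$\partial_s\xi^0$ at $t_0$. This set is nonempty by Lemma \ref{linear}(i) with $\tau=d$, $b=0$
and $\varphi$ constant. Map $\bar w$ to the solution of \eqref{wave}, \eqref{robin} with
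$\tau=\tau[\bar w]$ and these Cauchy data. The compatibility condition is
$V(t_0)=\mathcal V(\xi^0)$. The image has norm at most $C(\|\xi^0\|_3+\|V\|_1)$, and the map is
a contraction for $\|\cdot\|_1$ by \eqref{wpdiff} and \eqref{tauest}. Its fixed point $w$ gives
the motion.

Let $w'$ come from another upright motion with the same force, and suppose that the two
states agree at some time. On a short interval $I$ around that time, $\|w'\|_1$ and
$|I|\,\|w'\|_2$ are small. There $w'=w$, by \eqref{wpdiff} and Lemma \ref{tension}. So the set
of times at which the states agree is open and closed.
\end{proof}

\section{Construction of the feedback law}\label{sec3}

In this section $\bar e$ is arbitrary, and no constant depends on it. We fix
\begin{equation}\label{Th}
T>T^*,\qquad 0<h<\tfrac12\min(T^*,\,T-T^*),
\end{equation}
and set $T_1:=T/2-h$. Thus $h<T^*/2<T_1$.

\subsection{Finite-time stabilization of the load}
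Let $\omega:=w(0,\cdot)$ and $a:=\tau(0,\cdot)/\mu$, so that \eqref{load} reads
$\ddot p=a\omega$. For $\zeta:=(p,\dot p,\omega,\dot\omega)$ this is a linear system
$\dot\zeta=A_a(t)\zeta+B\ddot\omega$ with input $\ddot\omega$. Let $[t]$ be the largest
multiple of $h$ not exceeding $t$. On each cell $[kh,(k+1)h)$, let $E_a(t)$ be the transition
matrix of $A_a$ from time $kh$, and set
\[
D_a(t):=E_a(t)^{-1}B,\qquad
\Pi_a(t):=-D_a(t)^\intercal\Big(\int_{kh}^{(k+1)h}D_aD_a^\intercal\Big)^{-1}.
\]
For $a\equiv g$ the system is a chain of integrators, so the Gramian is invertible. For
continuous $a$ with $\|a-g\|_0$ small, $\Pi_a$ is therefore bounded and
$\|\Pi_a-\Pi_{a'}\|_0\le C\|a-a'\|_0$. We shall impose the law
\begin{equation}\label{law}
\ddot\omega(t)=\Pi_a(t)\,\zeta([t]).
\end{equation}
If it holds on a whole cell, Duhamel's formula gives $\zeta=0$ at the end of that cell.

\begin{lemma}\label{ode}
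Let $\|a-g\|_0$ be small, $\gamma\in[t_0+h,t_0+T_1]$, $\bm p\in\R^{2n}$ and
$\omega_\flat\in W^{2,\infty}(t_0,t_0+T_1)$, with $|\bm p|+\|\omega_\flat\|_2\le\beta$. There
is a unique pair $(p,\omega)$ of class $W^{2,\infty}_{\rm loc}$ on $[t_0,\infty)$ such that
$\ddot p=a\omega$, $(p,\dot p)(t_0)=\bm p$, $\omega=\omega_\flat$ on $[t_0,\gamma]$, and
\eqref{law} holds for a.e.\ $t\ge\gamma$. It vanishes for $t\ge\gamma+2h$, and
$\|p\|_2+\|\omega\|_2\le C\beta$. For two such sets of data,
\[
\|\zeta-\zeta'\|_0\le C\big(|\bm p-\bm p'|+\|\omega_\flat-\omega_\flat'\|_1\big)
+C\beta\big(\|a-a'\|_0+|\gamma-\gamma'|\big).
\]
\end{lemma}

\begin{proof}
Since $t_0\le[\gamma]\le\gamma$, the value $\zeta([\gamma])$ is known, and \eqref{law}
determines $\zeta$ cell by cell. The law holds on the whole cell that starts at
$[\gamma]+h$. Hence $\zeta$ vanishes from $[\gamma]+2h$ on, and the bound by $C\beta$ follows.

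For the last estimate, let $\gamma\le\gamma'$. It is immediate on $[t_0,\gamma]$. It extends
to $[\gamma,\gamma']$ because $|\ddot\omega-\ddot\omega'|\le C\beta$. On
$[\gamma',\gamma'+2h]$ both solutions obey \eqref{law}, so
\[
|\dot\zeta-\dot\zeta'|(t)\le C\sup_{[t_0,t]}|\zeta-\zeta'|+C\beta\|a-a'\|_0,
\]
and Gronwall's lemma applies. Afterwards both solutions vanish.
\end{proof}

\subsection{Self-consistent prediction}
Fix $\eps_0>0$ so small that the following holds whenever $\|w\|_2\le\eps_0$. The tension
$\tau[w]$ is admissible, its crossing times lie in $[h,T_1]$, and Lemma \ref{ode} applies to
$a=\tau[w](0,\cdot)/\mu$.

\begin{definition}
Let $t_0\in\R$ and $\xi^0\in\mathcal H$. A \emph{plan} from $(t_0,\xi^0)$ is a pair $(w,p)$,
defined for $t\ge t_0$ with $\|w\|_2\le\eps_0$, that satisfies, for $\tau=\tau[w]$:
\begin{itemize}
\item equation \eqref{wave} and $\ddot p=a\omega$, with $\bw(t_0)=\partial_s\xi^0$ and
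$(p,\dot p)(t_0)=\xi^0|_{s=0}$;
\item the law \eqref{law} for a.e.\ $t\ge\gamma_\tau(t_0)$.
\end{itemize}
\end{definition}

Both the gain $\Pi_a$ and the time $\gamma_\tau(t_0)$ depend on the plan itself.

\begin{proposition}\label{plan}
There are $\delta_0,C>0$ such that, for every $t_0$ and every $\xi^0\in\mathcal H$ with
$\|\xi^0\|_3\le\delta_0$, there is exactly one plan from $(t_0,\xi^0)$. It vanishes for
$t\ge t_0+T$, and $\|w\|_2+\|p\|_2\le C\|\xi^0\|_3$. If $(w',p')$ is the plan from another
such state $\xi^1$ at the same time, then
\[
\|w-w'\|_1+\|p-p'\|_1\le C\|\xi^0-\xi^1\|_2 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the closed ball of radius $\eps_0$ in
$W^{2,\infty}([0,1]\times[t_0,\infty))$, and write $\partial_s\xi^0=(w^0,w^1)$. Given
$\bar w\in\mathcal B$, set $\tau=\tau[\bar w]$, $a=\tau(0,\cdot)/\mu$ and
$\gamma=\gamma_\tau(t_0)$. We solve three linear problems.
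\begin{enumerate}
\item Let $w_\flat$ solve \eqref{wave} for $t_0-T_1-1\le t\le t_0+T_1$, with Cauchy data
$(w^0,w^1)$ at $t_0$ and with $\partial_sw_\flat(1,\cdot)\equiv w^0_s(1)$.
\item Let $(p,\omega)$ be given by Lemma \ref{ode}, with $\omega_\flat=w_\flat(0,\cdot)$ and
$\bm p=\xi^0|_{s=0}$. For $t\le t_0$, set $\omega(t)=\chi(t-t_0)w_\flat(0,t)$. Here $\chi$ is a
fixed smooth function, equal to $1$ on $[-T_1,0]$ and to $0$ on $(-\infty,-T_1-1]$.
\item Let $w$ solve $L_\tau w=0$ on $[0,1]\times\R$ with $(w,w_s)(0,\cdot)=(\omega,0)$.
\end{enumerate}
Let $\Gamma_{\xi^0}(\bar w)$ be the restriction of $w$ to $t\ge t_0$.

\claim{1} \emph{We have $\bw(t_0)=(w^0,w^1)$, and $w=0$ for $t\ge t_0+T$.}

The function $w-w_\flat$ has zero Cauchy data on $\{0\}\times[t_0-T_1,\gamma]$. For $s<1$, both
characteristics through $(s,t_0)$ meet the interior of this segment. By Lemma
\ref{linear}(iii), $w=w_\flat$ near $(s,t_0)$, which gives the first assertion. Next,
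$t_0+T\ge\gamma+2h+T_1$. So the characteristics through a point with $t\ge t_0+T$ meet $s=0$
at times in $[\gamma+2h,\infty)$, where $\omega=0$. Lemma \ref{linear}(iii) applies again.

\claim{2} \emph{For small $\delta_0$, the map $\Gamma_{\xi^0}$ is a contraction of $\mathcal B$
for $\|\cdot\|_1$.}

Lemmas \ref{linear} and \ref{ode} bound $\|w_\flat\|_2$, $\|p\|_2$, $\|\omega\|_2$ and $\|w\|_2$
by $C\|\xi^0\|_3$. Take other data $(\xi^1,\bar w')$ and let
\[
\Theta:=\|\xi^0-\xi^1\|_2+\delta_0\|\bar w-\bar w'\|_1 .
\]
Lemma \ref{linear}(i), \eqref{diff} and \eqref{tauest} give
$\|w_\flat-w_\flat'\|_1\le C\Theta$. Lemma \ref{ode} and \eqref{gam} then give
$\|p-p'\|_1+\|\omega-\omega'\|_1\le C\Theta$. Finally, Lemma \ref{linear}(ii) and \eqref{diff}
give $\|w-w'\|_1\le C\Theta$. It suffices to take $C\delta_0\le\min(\eps_0,1/2)$.

\claim{3} \emph{The plans correspond exactly to the fixed points of $\Gamma_{\xi^0}$.}

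A fixed point gives a plan, by Claim 1. Conversely, let $(\bar w,\bar p)$ be a plan. Lemma
\ref{linear}(iv), applied to $\bar w-w_\flat$, gives $\bar w(0,\cdot)=\omega_\flat$ on
$[t_0,\gamma]$. The uniqueness in Lemma \ref{ode} gives
$(\bar p,\bar w(0,\cdot))=(p,\omega)$ on $[t_0,\infty)$. By Claim 1, $\bar w-w$ has zero Cauchy
data at $t=t_0$. Its extension by zero to $t<t_0$ is thus a $W^{2,\infty}$ solution on the
strip with zero data at $s=0$. It vanishes by Lemma \ref{linear}(ii).

\medskip
Existence and uniqueness follow. The estimates are those of Claim 2 at the fixed points.
\end{proof}

\section{Finite-time stability of the complete system}\label{sec4}

In this section and the next, $\bar e=e$.

\subsection{State feedback}
By Section \ref{sec2}, the plan from $(t_0,\xi^0)$ is an upright motion with initial state
$\xi^0$. Let $\Phi(t,t_0,\xi^0)$ be its state and $\cK(t_0,\xi^0)(t)$ its force at time
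$t\ge t_0$. Both are unchanged when $t$ and $t_0$ are increased by $h$. By Proposition
\ref{plan},
\begin{equation}\label{Kest}
\|\cK(t_0,\xi^0)\|_1\le C\|\xi^0\|_3,\qquad
\|\cK(t_0,\xi^0)-\cK(t_0,\xi^1)\|_0\le C\|\xi^0-\xi^1\|_2 .
\end{equation}
The feedback can be applied in two ways. In sampled form, for any times
$t_0<t_1<\cdots\to\infty$,
\begin{equation}\label{sampled}
V(t)=\cK(t_k,\xi(t_k))(t),\qquad t_k\le t\le t_{k+1}.
\end{equation}
In continuous time, let $F(t,\xi)$ be the right derivative at $t$ of the function
$\cK(t,\xi)$, wherever it exists. We consider the $h$-periodic law
\begin{equation}\label{cont}
\dot V(t)=F(t,\xi(t))+f(t)\qquad\text{for a.e.\ }t,
\end{equation}
where $f\in L^1_{\rm loc}$ is an actuator error. Like the generator of a semigroup, $F$ need
not be defined everywhere. Equation \eqref{cont} includes the requirement that $F(t,\xi(t))$
be defined for a.e.\ $t$.

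\begin{theorem}\label{state}
Let $T$ and $h$ satisfy \eqref{Th}. There are $\delta>0$ and $C\ge1$ such that the following
holds for all $t_0\in\R$ and all $\xi^0,\xi^1\in\mathcal H$ of norm at most $\delta$.

\noindent{\rm(i)} $\Phi$ is a flow: $\Phi(t,t_1,\Phi(t_1,t_0,\xi^0))=\Phi(t,t_0,\xi^0)$ for
$t_0\le t_1\le t$. It is locally finite-time stable with settling time $T$. More precisely,
\begin{gather*}
\|\Phi(t,t_0,\xi^0)\|_3\le C\|\xi^0\|_3,\qquad
\|\Phi(t,t_0,\xi^0)-\Phi(t,t_0,\xi^1)\|_2\le C\|\xi^0-\xi^1\|_2,\\
\Phi(t,t_0,\xi^0)=0\qquad\forall t\ge t_0+T .
\end{gather*}
{\rm(ii)} For every choice of sampling times, system \eqref{M1}--\eqref{M4}, \eqref{sampled}
has exactly one upright motion with $\xi(t_0)=\xi^0$, namely $\Phi(\cdot,t_0,\xi^0)$.

\noindent{\rm(iii)} This motion satisfies \eqref{cont} with $f=0$. Every $\delta$-motion with
$\xi(t_0)=\xi^0$ that satisfies \eqref{cont} obeys
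\begin{equation}\label{err}
\|\xi(t)-\Phi(t,t_0,\xi^0)\|_2\le C\int_{t_0}^t|f| .
\end{equation}
In particular it coincides with $\Phi(\cdot,t_0,\xi^0)$ if $f=0$, and in general
$\|\xi(t)\|_2\le C\int_{t-T}^t|f|$ for $t\ge t_0+T$.
\end{theorem}

\begin{proof}
(i) The estimates and the extinction follow from Proposition \ref{plan} and \eqref{load}. They
hold for all states of norm at most $\delta_0$. Take $C\delta\le\delta_0$, and restrict a plan
to $[t_1,\infty)$. Its tension there is unchanged, and $\gamma_\tau(t_1)\ge\gamma_\tau(t_0)$.
For $t\ge\gamma_\tau(t_1)\ge t_1+h$, the law \eqref{law} involves $\zeta$ and $a$ only at times
not earlier than $t_1$. So the restriction is a plan from $(t_1,\Phi(t_1,t_0,\xi^0))$. The
uniqueness of plans gives the flow property.

(ii) By the flow property, $\Phi(\cdot,t_0,\xi^0)$ satisfies \eqref{sampled}. For small
$\delta$, uniqueness follows from Proposition \ref{wp}(i), applied on consecutive intervals of
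length at most $1$ between sampling times.

(iii) Along $\Phi$ we have $V=\cK(t,\xi(t))$ on $[t,\infty)$. Hence $\dot V(t)=F(t,\xi(t))$
wherever the Lipschitz function $V$ is differentiable.

For \eqref{err} we follow the proof of the error formula for Lipschitz semigroups
\cite[Chapter 2]{B}. Fix $t$ and let $\psi(\sigma):=\Phi(t,\sigma,\xi(\sigma))$ for
$t_0\le\sigma\le t$. For small $\eta>0$, part (i) and Proposition \ref{wp}(ii) give
\[
\|\psi(\sigma+\eta)-\psi(\sigma)\|_2
\le C\|\xi(\sigma+\eta)-\Phi(\sigma+\eta,\sigma,\xi(\sigma))\|_2
\le C\sup_{[\sigma,\sigma+\eta]}|V-\cK(\sigma,\xi(\sigma))| .
\]
The two forces are uniformly Lipschitz, and both equal $\mathcal V(\xi(\sigma))$ at time
$\sigma$. So the supremum is $O(\eta)$ for all $\sigma$. By \eqref{cont}, it is
$\eta|f(\sigma)|+o(\eta)$ for a.e.\ $\sigma$. The function
$\sigma\mapsto\|\psi(\sigma)-\psi(t_0)\|_2$ is therefore Lipschitz, with derivative at most
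$C|f|$. This gives \eqref{err}. The last assertion is \eqref{err} with $t-T$ as initial time.
\end{proof}

\subsection{Output feedback}
Fix $\ell>T^*$. A \emph{record} is a triple
$\cR=(\Xp,\theta,V)\in W^{2,\infty}\times W^{2,\infty}\times W^{1,\infty}$ on $[-\ell,0]$. It
need not come from a motion. We set $\|\cR\|_k:=\|\Xp\|_k+\|\theta\|_k+\|V\|_{k-1}$. The tension
is not measured, even at the platform, so it has to be reconstructed with the state.

\begin{proposition}\label{obs}
There is a map $\mathcal O$, from the records with $\|\cR\|_2$ small into $\mathcal H$, such
that
\[
\|\mathcal O(\cR)\|_3\le C\|\cR\|_2,\qquad
\|\mathcal O(\cR)-\mathcal O(\cR')\|_2\le C\|\cR-\cR'\|_1 .
\]
If $\cR$ comes from an $\eps$-motion on $[-\ell,0]$ with $\eps$ small, then
$\mathcal O(\cR)=\xi(0)$.
\end{proposition}

\begin{proof}
Extend $\theta$ and $V$ to $\R$ by a linear operator that is bounded for $\|\cdot\|_k$,
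$k=0,1,2$. Let $\bar w$ range over a ball of $W^{2,\infty}([0,1]\times[-\ell,0])$ so small
that $\tau=\tau[\bar w]$ is admissible and has crossing times less than $\ell/2$.

By Lemma \ref{linear}(ii), let $\tilde w$ solve $L_\tau\tilde w=0$ with $\tilde w=\theta$ and
$\tilde w_s=V/(M\tau)-b_\tau\theta$ at $s=1$. At time $-\ell/2$, take the Cauchy data
\[
w^0(s)=\tilde w(s,-\ell/2)-s(1-s)^2\,\tilde w_s(0,-\ell/2),\qquad
w^1(s)=\tilde w_t(s,-\ell/2).
\]
They are compatible with the boundary conditions in \eqref{wave} and \eqref{robin}. Let $w$ be
the solution of \eqref{wave}, \eqref{robin} on $[-\ell,0]$ with these data. Lemma
\ref{linear}, \eqref{diff} and \eqref{tauest} give
\[
\|w\|_2\le C\|\cR\|_2,\qquad
\|w-w'\|_1\le C\|\cR-\cR'\|_1+C\|\cR'\|_2\|\bar w-\bar w'\|_1 .
\]
For small records, $\bar w\mapsto w$ thus has a unique fixed point $w$. We define
\[
\mathcal O(\cR):=(\Xp(0),\dot\Xp(0))-\int_s^1\bw(0),
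\]
and the two estimates follow.

Let $\cR$ come from an $\eps$-motion, and take $\bar w=y_s$, which lies in the ball by
\eqref{size}. Then $\tilde w-\bar w$ has zero Cauchy data on $\{1\}\times[-\ell,0]$. By Lemma
\ref{linear}(iii), it vanishes near $t=-\ell/2$. The correction in $w^0$ is then zero, and
$w=\bar w$ by uniqueness. So $y_s$ is the fixed point, and $\mathcal O(\cR)=\xi(0)$.
\end{proof}

The controller stores the record $\cR_t$ of $(\Xp,\theta,V)(t+\cdot)$. At the times
$t_k=t_0+kh$ it computes $\hat\xi_k:=\mathcal O(\cR_{t_k})$ and applies
\begin{equation}\label{outlaw}
V(t)=V(t_k)+\cK(t_k,\hat\xi_k)(t)-\cK(t_k,\hat\xi_k)(t_k),\qquad t_k\le t\le t_{k+1}.
\end{equation}
Values at times before $t_0$ are taken from an initial memory $\cR^0$. We only require it to
\emph{match} the initial state $\xi^0=(y^0,y^1)$: its final values of
$\Xp,\dot\Xp,\theta,\dot\theta,V$ are $y^0(1),y^1(1),y^0_s(1),y^1_s(1),\mathcal V(\xi^0)$. For
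instance, the controller may extend its first readings affinely and its present force as a
constant.

\begin{theorem}\label{output}
Let $T_{\rm out}>2T^*$. Choose $\ell>T^*$, and $T,h$ as in \eqref{Th}, with
$\ell+h+T\le T_{\rm out}$. There are $\delta,C>0$ such that the following holds for every
$t_0$, every $\xi^0\in\mathcal H$ and every matching $\cR^0$ with
$\|\xi^0\|_3+\|\cR^0\|_2\le\delta$. System \eqref{M1}--\eqref{M4}, \eqref{outlaw} has exactly
one upright motion on $[t_0,\infty)$ with $\xi(t_0)=\xi^0$, and
\[
\|\xi(t)\|_3+\|\cR_t\|_2\le C\big(\|\xi^0\|_3+\|\cR^0\|_2\big)\quad\forall t\ge t_0,\qquad
\xi(t)=0\quad\forall t\ge t_0+T_{\rm out}.
\]
\end{theorem}

\begin{proof}
Let $N_k:=\|\xi(t_k)\|_3+\|\cR_{t_k}\|_2$. If $N_k$ is small, \eqref{outlaw} defines on
$[t_k,t_{k+1}]$ a force that starts from $\mathcal V(\xi(t_k))$. By \eqref{Kest} and
Proposition \ref{obs}, it satisfies $\|V\|_1\le CN_k$. Proposition \ref{wp}(i) gives a unique
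upright motion on this interval, of size at most $CN_k$. By \eqref{size}, $N_{k+1}\le CN_k$.

Let $k_0$ be the least integer with $k_0h\ge\ell$. For small $\delta$, the motion exists up to
$t_{k_0}$ and has size at most $C_1N_0$. We claim that from then on
$\xi(t)=\Phi(t,t_{k_0},\xi(t_{k_0}))$. Suppose this holds up to $t_k$, with $k\ge k_0$. By
Theorem \ref{state}(i), the motion on $[t_0,t_k]$ has size at most $C_2N_0$, with $C_2$
independent of $k$. The record $\cR_{t_k}$ comes from this motion, so $\hat\xi_k=\xi(t_k)$.
Then \eqref{outlaw} reduces to \eqref{sampled}, and the claim holds up to $t_{k+1}$. Since
$t_{k_0}+T\le t_0+T_{\rm out}$, the theorem follows.
\end{proof}

\section{Optimality of the settling times}\label{sec5}

Every motion satisfies $y_{tt}=(\tau y_s)_s$, and $\mu y_{tt}=\tau y_s$ at $s=0$. Let
$\mathcal E=\frac12(|y_t|^2+\tau|y_s|^2)$ and $\mathcal F=\tau y_s\cdot y_t$. Then
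$\mathcal E_t=\mathcal F_s+\frac12\tau_t|y_s|^2$ and $|\mathcal F|\le\sqrt\tau\,\mathcal E$. For
a descending characteristic $s=\sigma(t)$, it follows that
\begin{equation}\label{energy}
E(t):=\int_0^{\sigma(t)}\mathcal E\dd s+\frac\mu2|y_t(0,t)|^2\qquad\text{satisfies}\qquad
\dot E\le\|\tau_t/\tau\|_0\,E .
\end{equation}
If $V=0$ and $\sigma$ is ascending, the same inequality holds for
$\int_{\sigma(t)}^1\mathcal E\dd s+\frac{M}{2\rho}|\dot\Xp|^2$. Both statements can be
reversed in time.

\subsection{A speed limit for arbitrary forces}
A large force can raise the tension, and with it the wave speed. So finite propagation speed
alone gives no lower bound. The bound comes from the vertical momentum of the load.

\begin{theorem}\label{speed}
Consider a motion on $[0,T]$, of any size, with $r_s=e$ and $r_t=0$ at $t=0$ and at $t=T$,
and with $\Xp(0)\ne\Xp(T)$. Assume that the cable never pulls the load downwards, that is,
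$z_s(0,t)\ge0$ for all $t$. Then $T>T^*$.
\end{theorem}

\begin{proof}
Let $G(t):=g+z_{tt}(0,t)$. By \eqref{M2}, $G=(\tau z_s)(0,\cdot)/\mu\ge0$. Since the load
starts and ends at rest, $\int_0^TG=gT$.

Let $\sigma$ be the descending characteristic from $(1,0)$. By \eqref{energy}, $y\equiv\Xp(0)$
for $s\le\sigma(t)$. As $y(0,T)\ne\Xp(0)$, the characteristic reaches $s=0$ at a time $t_1<T$.
Under it we have $y_s=0$, hence $z_s=1$ by continuity, and $z(s,t)=z(0,t)+s$. The vertical
components of \eqref{M1} and \eqref{M2} then give
\[
\tau(s,t)=(s+\mu)G(t)\qquad\text{for }s\le\sigma(t).
\]
Therefore $\frac{\mathrm d}{\mathrm dt}\,2\sqrt{\sigma+\mu}=-\sqrt G$, and by \eqref{Tstar}
\[
\int_0^{t_1}\sqrt G\dd t=\tfrac12\sqrt g\,T^* .
\]
Reversing time, we find $t_2$ such that $y(0,\cdot)\equiv\Xp(T)$ on $[t_2,T]$ and
$\int_{t_2}^T\sqrt G\dd t=\frac12\sqrt g\,T^*$. Since $\Xp(0)\ne\Xp(T)$, we have $t_1<t_2$. The
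Cauchy--Schwarz inequality on $[0,t_1]\cup[t_2,T]$ yields
\[
\sqrt g\,T^*\le\big(T-(t_2-t_1)\big)^{1/2}(gT)^{1/2}<\sqrt g\,T. \qedhere
\]
\end{proof}

Every neighborhood of $0$ in $\mathcal H$ contains translated rest states. So no feedback of
any kind gives local finite-time stability with a settling time $T\le T^*$.

\subsection{The cost of measuring only at the platform}

\begin{theorem}\label{lower}
Let $T<2T^*$. There are $t_1>0$, $\eps>0$ and states $\xi^0\in\mathcal H$ of arbitrarily small
norm with the following properties. The motion on $[0,t_1]$ that starts from $\xi^0$ with
$V=0$ satisfies $\Xp=\theta=0$. No $\eps$-motion on $[0,\infty)$ that extends it vanishes for
all $t\ge T$.
\end{theorem}

A causal controller that reads only $\Xp$ and $\theta$ cannot distinguish these states from
rest before $t_1$. Suppose that its closed loop is well-posed, leaves the crane at rest when
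$\xi^0=0$, and is Lyapunov stable. Then its settling time is at least $2T^*$.

\begin{proof}
We may assume $T\ge T^*$. Let $T_0=T^*/2$, and choose $\eta>0$ with $T<4T_0-6\eta$. Set
\[
t_m:=T_0-2\eta>0,\qquad t_1:=2t_m,\qquad J:=(T-T_0+\eta,\;3T_0-5\eta).
\]
The interval $J$ is nonempty and lies to the right of $t_m$. Define $s_1\in(0,1)$ by
$\int_0^{s_1}d^{-1/2}=\eta$. For a real function $\phi\in C_c^\infty([0,s_1))$, let $\bar y$
solve the linear problem on the half-line $s\ge0$,
\[
\bar y_{tt}=(d\,\bar y_s)_s,\qquad \mu\bar y_{tt}=d\,\bar y_s\ \text{ at }s=0,\qquad
(\bar y,\bar y_t)(\cdot,t_m)=(0,\phi).
\]
This is the wave equation of a nonnegative self-adjoint operator $\mathcal A$ on
$L^2(0,\infty)\times\R$, with weight $\mu$ on the second factor. The operator is associated
with the form $\int d\,f_s^2$ on pairs $(f,f(0))$. Since $(\phi,\phi(0))$ is in the form
domain, $\bar y\in C^0(H^2)\cap C^1(H^1)\cap C^2(L^2)$ on $0<s<1$.

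\claim{1} \emph{One can choose $\phi$ and $t_*\in J$ with $\bar y(0,t_*)\ne0$.}

Let $P(t)$ be the second component of $\mathcal A^{-1/2}\sin(t\mathcal A^{1/2})(0,1)$. If
$\phi(0)=1$ and $\phi\to0$ in $L^2$, then $\bar y(0,t)\to P(t-t_m)$. For $\lambda>0$, the
Laplace transform $\hat P(\lambda)$ equals $f(0)$, where $f\in L^2$ solves
$\lambda^2f=(d\,f_s)_s$ and $\lambda^2f(0)-gf_s(0)=1$. This $f$ is a multiple of the modified
Bessel function $K_0(2\lambda\sqrt{(s+\mu)/g})$. Hence, with $x_0=2\sqrt{\mu/g}$,
\[
\hat P(\lambda)=\Big(\lambda^2+\frac{2\lambda}{x_0}\,
\frac{K_1(\lambda x_0)}{K_0(\lambda x_0)}\Big)^{-1}.
\]
We have $K_1(x)/K_0(x)\to1$ as $|x|\to\infty$, uniformly for $|\arg x|\le3\pi/4$
\cite[\S10.40]{NIST}. So, for large $\lambda_0$, $\hat P$ is holomorphic and
$O(|\lambda|^{-2})$ in the sector $|\arg(\lambda-\lambda_0)|\le3\pi/4$. Moving the inversion
contour to the boundary of this sector shows that $P$ is analytic on $(0,\infty)$. As
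$P\not\equiv0$, it cannot vanish on $J-t_m$. This proves the claim, and we fix such $\phi$ and
$t_*$.

\claim{2} \emph{Let $\bm i\in\R^n$ be a unit vector and let $\beta>0$ be small. The motion on
$[0,t_1]$ with $V=0$ and $\xi(t_m)=(0,\beta\phi\,\bm i)$ has size $O(\beta)$ and satisfies
$\Xp=\theta=0$.}

Since $\mathcal V(\xi(t_m))=0$, Proposition \ref{wp} gives this motion and its size. In both
directions of time, the characteristic from $(s_1,t_m)$ needs a time $T_0-\eta+O(\beta)>t_m$ to
reach $s=1$. The energy above it is zero at $t_m$, so it stays zero. This proves the claim. In
the same way, $\bar y(1,\cdot)=0$ on $[t_m,t_1]$.

\medskip
We take $\xi^0=\xi(0)$. Suppose that an $\eps$-motion extends this one and vanishes for
$t\ge T$. For small $\eps$, its crossing times exceed $T_0-\eta$. By \eqref{energy} in reversed
time, $y(0,t)=0$ for $t\ge T-T_0+\eta$. In particular $y(0,t_*)=0$.

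Now let $Y:=\beta^{-1}\bm i\cdot y-\bar y$. It has zero Cauchy data at $t_m$, it vanishes on
$\{1\}\times[t_m,t_1]$, and
\[
Y_{tt}-(\tau Y_s)_s=((\tau-d)\bar y_s)_s,\qquad
\mu Y_{tt}-\tau Y_s=(\tau-d)\bar y_s\quad\text{at }s=0 .
\]
By \eqref{tauest}, the right-hand sides are $O(\eps)$ in $L^2(0,1)$ and in $\R$, uniformly in
$\beta$. Let $\sigma=1$ on $[t_m,t_1]$, continued by the descending characteristic from
$(1,t_1)$. It does not reach $0$ before $t_1+T_0-\eta=3T_0-5\eta>t_*$. The energy
\eqref{energy} of $Y$ satisfies $\dot E\le CE+C\eps^2$ on $[t_m,t_*]$, and $E(t_m)=0$. Hence
$|\bar y(0,t_*)|=|Y(0,t_*)|\le C\eps$, with $C$ independent of $\beta$. For small $\eps$ this
contradicts Claim 1.
\end{proof}

\section{Motions of large amplitude}\label{sec6}

A straight cable along $\bar e$ is a steady solution of \eqref{tan}, for a uniformly
accelerated platform. We move along this family of steady states, as in \cite{CT}. By the
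scaling \eqref{scal}, the steps become faster as the cable approaches the horizontal, and their
total duration is finite.

A \emph{configuration} is a pair $(r^0,r^1)\in W^{3,\infty}\times W^{2,\infty}$ with
\[
|r^0_s|=1,\qquad r^0_s\cdot r^1_s=0,\qquad r^0_{ss}(0)=0,\qquad
e\cdot r^0(1)=e\cdot r^1(1)=0 .
\]
Let $\mathcal S_\delta$ be the set of configurations such that, for some unit vector $\bar e$
with $\kappa=\bar e\cdot e>0$,
\begin{equation}\label{tube}
\|r^0_s-\bar e\|_2+\sqrt\kappa\,\|r^1_s\|_1\le\delta\kappa .
\end{equation}
The position and the velocity of the platform are not restricted.

\begin{theorem}\label{large}
There are $\delta>0$ and $T^\sharp<\infty$, depending only on $\mu$ and $g$, such that any two
configurations in $\mathcal S_\delta$ are joined by an upright motion of duration $T^\sharp$.
\end{theorem}

\begin{proof}
We use Proposition \ref{plan} with $T=2T^*$ and $h=T^*/4$. We shall concatenate solutions of
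\eqref{tan} only at times when $(u,u_t)=(\bar e,0)$ for a constant $\bar e$. At such a time,
\eqref{tan} forces $\tau_{ss}=0$ and then $\tau=d/(\bar e\cdot e)$. So $\tau$ and $\tau_s$ remain
Lipschitz, and the concatenation is a motion.

\claim{1} \emph{For small $\delta$, a configuration satisfying \eqref{tube} can be brought to
$(u,u_t)=(\bar e,0)$ in time $T\sqrt\kappa$, by an upright motion with
$|\ddot\Xp|\le C/\kappa$.}

Let $w^0$ and $w^1$ be the first $n$ components of $\kappa^{-1}Q^\intercal r^0_s$ and
$\kappa^{-1/2}Q^\intercal r^1_s$. Through \eqref{scal}, these Cauchy data represent
$(r^0_s,r^1_s)$, and $\|(w^0,w^1)\|_2\le\delta$. Take the plan from
$\xi^0=\int_0^s(w^0,w^1)$ and insert it in \eqref{scal}. By Lemma \ref{equiv} we obtain a
solution of \eqref{tan}. It satisfies $u\cdot e=\kappa j(w)>0$ and
$|\ddot\Xp|\le|(\tau u)_s(1,\cdot)|\le C/\kappa$.

\claim{2} \emph{Every state $(u,u_t)=(\bar e,0)$ with $\bar e\cdot e>0$ can be brought to
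$(e,0)$ by an upright motion, in a time at most
$T_d:=T\sum_{k\ge0}(\cosh k\delta)^{-1/2}<\infty$.}

For a unit vector $\bm i\in\R^n$ and $q\ge0$, let $e(q):=(\bm i\tanh q,1/\cosh q)$. Every
$\bar e$ has this form. We work in the vertical plane containing $\bm i$, that is, with $n=1$.
Since $|\mathrm de/\mathrm dq|=1/\cosh q$, we have $|e(q)-e(k\delta)|\le\delta/\cosh k\delta$
for $k\delta\le q\le(k+1)\delta$. By Claim 1, we can go from $e(q)$ to $e(k\delta)$ in time
$T(\cosh k\delta)^{-1/2}$. We repeat this down to $k=0$, which proves the claim.

In this descent from $e(N\delta)$, the velocity of the platform changes by $v_N\bm i$, where
\[
|v_N|\le C\sum_{k<N}(\cosh k\delta)^{1/2}\le C\exp(N\delta/2).
\]

\claim{3} \emph{Let $T_b:=2T_d+1$. There is $v_*$ such that, for each $v\in\R^n$ with
$|v|\ge v_*$, some upright motion of duration $T_b$ starts and ends with $(u,u_t)=(e,0)$ and
changes $(\Xp,\dot\Xp)$ into $(\Xp+T_b\dot\Xp+\frac12T_bv,\ \dot\Xp+v)$.}

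Let $\bm i=v/|v|$. Rise to $e(N\delta)$ by reversing the descent in time, stay there for a time
$\lambda\in[0,1]$, and descend. Add equal waiting times with a vertical cable before and after,
so that the total duration is $T_b$. During the stay, $\ddot\Xp=g\sinh(N\delta)\,\bm i$. The
total change of velocity is thus
\[
\big(2v_N+\lambda g\sinh N\delta\big)\,\bm i .
\]
For large $N$, as $\lambda$ varies, this coefficient covers
$[2C\exp(N\delta/2),\frac g4\exp(N\delta)]$. These intervals cover a half-line
$[v_*,\infty)$. The acceleration is symmetric about $T_b/2$, so
$\int_0^{T_b}(T_b-t)\ddot\Xp\dd t=\frac12T_bv$. This proves the claim.

\medskip
Three such maneuvers, with increments $v^1,v^2,v^3$, change $(\Xp,\dot\Xp)$ into
\[
\Big(\Xp+3T_b\dot\Xp+\tfrac12T_b(5v^1+3v^2+v^3),\ \ \dot\Xp+v^1+v^2+v^3\Big).
\]
This expression takes every value in $\R^{2n}$. It is unchanged when $(v,-2v,v)$ is added to
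$(v^1,v^2,v^3)$, so the three increments can be taken of length at least $v_*$. Hence any two
states with a vertical, nonrotating cable are joined in time $3T_b$.

By Claims 1 and 2, completed by a waiting time, the initial configuration reaches such a state
in time $T+T_d$. By time reversal, the final configuration is reached from such a state in the
same time. We take $T^\sharp=2(T+T_d)+3T_b$.
\end{proof}

\section{Conclusions and future works}\label{sec7}

Near rest, finite-time stabilization survives the passage from the linear crane to the
geometrically exact one, in two or three dimensions and with the inertia of the load. The
infimum of the settling times is $T^*$ when the state is known, and $2T^*$ when only $\Xp$ and
$\theta$ are measured. For the parameters simulated in \cite{WAR}, $T^*\approx0.53\,$s.

Our feedback laws are local and periodic in time, whereas the law of \cite{WAR} for the linear
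model is global and time-invariant. They are evaluated by a geometrically convergent iteration
of linear problems, and we have not studied their discretization. Theorem \ref{large} is an
open-loop result with no bound on the force. It would be interesting to find a time-invariant
law without memory, to treat strongly curved initial shapes, and to allow the length of the
cable to vary.

\begin{thebibliography}{99}
\bibitem{ABCR} B. d'Andr\'ea-Novel, F. Boustany, F. Conrad, B. P. Rao, {\em Feedback
stabilization of a hybrid PDE-ODE system: application to an overhead crane}, Math. Control
Signals Systems {\bf 7} (1994), 1--22.
\bibitem{AC} B. d'Andr\'ea-Novel, J.-M. Coron, {\em Exponential stabilization of an overhead
crane with flexible cable via a back-stepping approach}, Automatica {\bf 36} (2000), 587--593.
\bibitem{DMR} B. d'Andr\'ea-Novel, I. Moyano, L. Rosier, {\em Finite-time stabilization of an
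overhead crane with a flexible cable}, Math. Control Signals Systems {\bf 31} (2019), Art. 6.
\bibitem{B} A. Bressan, Hyperbolic Systems of Conservation Laws, Oxford University Press, 2000.
\bibitem{C} J.-M. Coron, {\em On the stabilization in finite time of locally controllable
systems by means of continuous time-varying feedback law}, SIAM J. Control Optim. {\bf 33}
(1995), 804--833.
\bibitem{CHOS} J.-M. Coron, L. Hu, G. Olive, P. Shang, {\em Boundary stabilization in finite
time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and
space}, arXiv:2004.12594.
\bibitem{CN} J.-M. Coron, H.-M. Nguyen, {\em Finite-time stabilization in optimal time of
homogeneous quasilinear hyperbolic systems in one dimensional space}, arXiv:2005.13269.
\bibitem{CT} J.-M. Coron, E. Tr\'elat, {\em Global steady-state stabilization and
controllability of 1D semilinear wave equations}, Commun. Contemp. Math. {\bf 8} (2006),
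535--567.
\bibitem{CVKB} J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, {\em Local exponential $H^2$
stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping}, SIAM J.
Control Optim. {\bf 51} (2013), 2005--2035.
\bibitem{IT} T. Iguchi, M. Takayama, {\em Non-stationary motion of an inextensible closed
string}, arXiv:2611.20814.
\bibitem{Kab} P. T. Kabamba, {\em Control of linear systems using generalized sampled-data hold
functions}, IEEE Trans. Automat. Control {\bf 32} (1987), 772--783.
\bibitem{Kar} I. Karafyllis, {\em Finite-time global stabilization by means of time-varying
distributed delay feedback}, SIAM J. Control Optim. {\bf 45} (2006), 320--342.
\bibitem{KW} T. Kn\"uppel, F. Woittennek, {\em Control design for quasi-linear hyperbolic
systems with an application to the heavy rope}, IEEE Trans. Automat. Control {\bf 60} (2015),
5--18.
\bibitem{K} M. Krstic, {\em The heavy chain PDE: rapid stabilization by backstepping},
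arXiv:2609.14947.
\bibitem{L} T. Li, Controllability and Observability for Quasilinear Hyperbolic Systems,
American Institute of Mathematical Sciences, 2010.
\bibitem{LR} T. Li, B. Rao, {\em Exact boundary controllability for quasi-linear hyperbolic
systems}, SIAM J. Control Optim. {\bf 41} (2003), 1748--1755.
\bibitem{NIST} F. W. J. Olver et al. (eds.), NIST Handbook of Mathematical Functions, Cambridge
University Press, 2010.
\bibitem{PR} N. Petit, P. Rouchon, {\em Flatness of heavy chain systems}, SIAM J. Control
Optim. {\bf 40} (2001), 475--495.
\bibitem{P} S. C. Preston, {\em The motion of whips and chains}, J. Differential Equations
{\bf 251} (2011), 504--550.
\bibitem{SAC} T. Strecker, O. M. Aamo, M. Cantoni, {\em Predictive feedback boundary control of
semilinear and quasilinear $2\times2$ hyperbolic PDE-ODE systems}, arXiv:2105.09039.
\bibitem{SAK} D. St\"urzer, A. Arnold, A. Kugi, {\em Closed-loop stability analysis of a gantry
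crane with heavy chain and payload}, Internat. J. Control {\bf 91} (2018), 1931--1943.
\bibitem{WAR} M. Wijnand, B. d'Andr\'ea-Novel, L. Rosier, {\em Finite-time stabilization of an
overhead crane with a flexible cable submitted to an affine tension}, arXiv:2102.07648.
\bibitem{ZMC} B. Zhou, W. Michiels, J. Chen, {\em Fixed-time stabilization of linear delay
systems by smooth periodic delayed feedback}, IEEE Trans. Automat. Control {\bf 67} (2022),
557--573.
\end{thebibliography}

\end{document}
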